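# On the Price of Noisy Negative Curvature: Matching Query Bounds for a Gradient-Adaptive Curvature Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yang (2017) showed that negative curvature descent tolerates an error in the smallest eigenvalue that grows as a power of the current gradient norm. We determine the cost of this tolerance when the curvature routine is a black box that promises only its error bound. Let the error be $\epsilon_2/2$ while the gradient norm is below a threshold $\tau$, and let it grow as a fixed power above $\tau$. We consider functions with Lipschitz gradient and $L_2$-Lipschitz Hessian, in sufficiently high dimension, and small tolerances with $\epsilon_2^2\le L_2\min(\epsilon_1,\tau)$. The number of gradients that a randomized algorithm needs to find an $(\epsilon_1,\epsilon_2)$-second-order stationary point is then
$$\Theta\left(\min\{\epsilon_1^{-3/2}\epsilon_2^{-1/2},\ \epsilon_1^{-2}\}+\min\{\tau^{-1}\epsilon_2^{-3/2},\ \tau^{-2}\}\right).$$
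The lower bound allows any fixed budget of free curvature calls, and the dimension grows only logarithmically with that budget. Counting curvature calls adds $\Theta(\epsilon_2^{-3})$. One algorithm attains both bounds in expectation. For $\epsilon_2=\epsilon_1^\alpha$, it follows that the iteration bound of Liu and Yang's NCG-A2 is optimal for its oracle when $2/3\le\alpha\le1$. When $1/2<\alpha<2/3$, that bound can be improved, but the oracle of NCG-A2 forces polynomially more queries than an oracle with fixed error.

## 1 Introduction

We study the minimization of a non-convex function $f:\mathbb R^d\to\mathbb R$ with Lipschitz continuous gradient and Hessian. The target is an $(\epsilon_1,\epsilon_2)$-second-order stationary point, that is, a point with
$$\|\nabla f(x)\|\le\epsilon_1,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2. \tag{1}$$

Many methods for this task combine gradient steps with steps along an approximate bottom eigenvector of the Hessian (Carmon et al., 2018; Royer and Wright, 2018; Xu et al., 2017). They request a unit vector $v$ with
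$$v^\top\nabla^2f(x)v\le\lambda_{\min}(\nabla^2f(x))+\varepsilon, \tag{2}$$
where the noise level $\varepsilon$ is of order $\epsilon_2$. The Lanczos method finds such a vector with $\widetilde O(\varepsilon^{-1/2})$ Hessian-vector products.

Liu and Yang (2017) made each request cheaper by setting $\varepsilon=\max(\epsilon_2,\|\nabla f(x)\|^p)/2$. Their algorithms NCG-A1 and NCG-B1 use $p=1$, NCG-B2 uses $p=2/3$, and NCG-A2 uses $p=\alpha$, where $\epsilon_2=\epsilon_1^\alpha$. The NCG-A algorithms take $O(\epsilon_1^{-2}+\epsilon_2^{-3})$ iterations. For $\alpha\ge1/2$, the accelerated NCG-B algorithms take $O(\epsilon_2^{-3})$ curvature computations and $\widetilde O(\epsilon_2^{-7/2})$ gradient steps. The same bounds hold with fixed noise, so in these analyses the extra noise appears to cost nothing.

This paper asks how much noise an optimal algorithm can afford. We treat (2) as an oracle and find the exact order of the number of gradients, and of the total number of queries, needed to reach (1). Table 1 lists the answers for the noise schedules above.

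**Table 1.** Optimal exponents of $1/\epsilon_1$ for $\epsilon_2=\epsilon_1^\alpha$, $\alpha\in(1/2,1]$ and $\epsilon_1\to0$, in high dimension and for the worst oracle satisfying (2). Every entry is both an upper and a lower bound.

| $2\varepsilon$ | used by | gradients | gradients + curvature calls |
|---|---|---|---|
| $\epsilon_2$ | earlier methods | $\frac{3+\alpha}2$ | $\max(\frac{3+\alpha}2,3\alpha)$ |
| $\max(\epsilon_2,\Vert\nabla f\Vert)$ | NCG-A1, NCG-B1 | $\frac{3+\alpha}2$ | $\max(\frac{3+\alpha}2,3\alpha)$ |
| $\max(\epsilon_2,\Vert\nabla f\Vert^{2/3})$ | NCG-B2 | $\max(\frac{3+\alpha}2,3\alpha)$ | $\max(\frac{3+\alpha}2,3\alpha)$ |
| $\max(\epsilon_2,\Vert\nabla f\Vert^{\alpha})$ | NCG-A2 | $\min(1+\frac{3\alpha}2,2)$ | $\max(1+\frac{3\alpha}2,3\alpha)$ |

For example, at $\alpha=3/5$ the bounds of NCG-A and NCG-B on the total number of queries have exponents $2$ and $2.1$. The optimal exponent is $1.9$ under the noise of NCG-A2 and $1.8$ under fixed noise. For every $\alpha\in[3/5,1]$, a total of $O(\epsilon_2^{-3})$ queries is possible exactly when $p\ge2/3$.

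These are bounds on queries. They do not count the work done inside the curvature routine, and they do not exclude gains from properties of a particular routine beyond (2).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 give the upper and lower bounds, and Section 6 draws their consequences. The lemmas are proved in the appendix.

## 2 More Related Work

**Upper bounds.** Cubic regularization reaches (1) in $O(\epsilon_1^{-3/2}+\epsilon_2^{-3})$ iterations with full Hessians (Nesterov and Polyak, 2006). Agarwal et al. (2017) and Carmon et al. (2018) use $\widetilde O(\epsilon_1^{-7/4})$ gradients and Hessian-vector products when $\epsilon_2=\sqrt{\epsilon_1}$. Curtis and Robinson (2019) choose greedily between gradient and curvature steps. Liu et al. (2018) develop adaptive noise further, and Yu et al. (2017) save work by computing curvature only where the gradient is small.

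Our algorithm uses known ingredients. Its restarted momentum step follows Li and Lin (2023), and the use of unit momentum with the trapezoidal inequality follows Marumo and Takeda (2024). Curvature steps with random signs appear in Allen-Zhu (2018). We run the momentum step at two scales, one to control the noise and one to terminate.

**Lower bounds.** For first-order stationarity, Zhou (2026) proved the sharp $\Omega(\epsilon_1^{-7/4})$ bound for deterministic gradient methods, and Zhang et al. (2026) extended it to randomized methods. Neither model contains a curvature oracle. Arjevani et al. (2020) proved $\Omega(\epsilon_1^{-3/2}+\epsilon_2^{-3})$ for zero-respecting methods with exact Hessians; see also Chen et al. (2026) for randomized methods in a stochastic model. We claim no novelty for the term $\epsilon_2^{-3}$ and prove it only for completeness. Simchowitz et al. (2018) bound the cost of eigenvector computation itself. Adil et al. (2025) and Wu et al. (2026) study separate budgets for gradients and full Hessians, with first-order stationarity as the target.

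Our construction borrows path-like quadratic blocks from Zhou (2026), and hidden random directions with a radial cutoff from Carmon et al. (2020). From Zhang et al. (2026) it borrows the ideas of gating only bounded terms and of disclosing hidden data on a fixed calendar. The new difficulty is that one eigenvector can reveal an entire quadratic block. We therefore attach to each saddle a second, stiff block that a valid answer to (2) may omit.

## 3 Preliminaries and Warm-up

**Assumption 1.** The function $f$ is twice differentiable, its gradient is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz in the spectral norm, and $f(0)-\inf f\le\Delta$.

An algorithm may be randomized, and it may query and output arbitrary points. It has two kinds of queries.

- A *gradient query* at $(x,u)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)u$. Our algorithm uses only $\nabla f(x)$.
- A *curvature call* at $x$ returns a unit vector $v$ and the number $\lambda=v^\top\nabla^2f(x)v$, such that (2) holds with
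$$\varepsilon=\frac{\epsilon_2}2\max\left\{1,\left(\frac{\|\nabla f(x)\|}{\tau}\right)^{p}\right\}. \tag{3}$$

Here $p>0$ and $\tau\in(0,\infty]$. Any map $x\mapsto(v,\lambda)$ with this property is a *valid oracle*. The schedule of Liu and Yang is $\tau=\epsilon_2^{1/p}$, and fixed noise is $\tau=\infty$.

Define three scales of objective decrease,
$$E_0=\frac{\epsilon_2^3}{L_2^2},\qquad E_1=\max\left\{\frac{\epsilon_1\epsilon_2}{L_2},\frac{\epsilon_1^2}{L_1}\right\},\qquad E_2=\max\left\{E_0,\frac{\tau^2}{L_1}\right\},$$
and three query counts, $N_0=\Delta/E_0$ and
$$N_1=\frac{\Delta\sqrt{L_1}}{\epsilon_1\sqrt{E_1}}=\Delta\min\left\{\frac{\sqrt{L_1L_2}}{\epsilon_1^{3/2}\epsilon_2^{1/2}},\frac{L_1}{\epsilon_1^2}\right\},\qquad
N_2=\frac{\Delta\sqrt{L_1}}{\tau\sqrt{E_2}}=\Delta\min\left\{\frac{\sqrt{L_1}\,L_2}{\tau\epsilon_2^{3/2}},\frac{L_1}{\tau^2}\right\}.$$
We set $N_2=0$ when $\tau=\infty$.

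**Assumption 2.** We have $\epsilon_2^2\le L_2\min(\epsilon_1,\tau)$, $L_1\ge C_p\epsilon_2$ and $\Delta\ge C_pE_1$, where $C_p\ge1$ is a sufficiently large constant depending only on $p$.

The last two conditions hold once the tolerances are small. The first implies $E_0\le E_1$.

A quadratic in two variables shows why noise has a cost. Use units in which $\epsilon_2$ and $L_2$ are constants, and consider
$$-\frac K2z^2+\frac12(z-\omega y)^2$$
with a constant $K>1$ and a large $\omega$. The smallest eigenvalue is at least $-K$, and the $z$-axis has curvature $1-K$. So the $z$-axis satisfies (2) with $\varepsilon=1$. Moving a distance $\ell$ along it lowers the objective by $\Theta(\ell^2)$, but creates a gradient of size $\omega\ell$.

If $\omega\ell$ is well above $\tau$, later curvature calls may be useless until this gradient is removed. If it is above $\epsilon_1$, the gradient must be removed before stopping, and removing it can expose a new saddle. Our hard functions make each removal expensive.

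## 4 The Momentum Step and the NCM Algorithm

The momentum step takes a gradient level $g$ and a radius $r$. It either decreases the objective or finds a nearby point with gradient norm at most $g$.

> **Algorithm 1: $\mathrm{MS}(x,g,r)$**
> 1. If $L_1r<g$, return $x-\nabla f(x)/L_1$ with the label *descent*.
> 2. Set $k=\lfloor\sqrt{L_1r/g}\rfloor$, $\nu=kg/(4L_1)$, $x_0=x$ and $u_0=0$.
> 3. For $j=1,\dots,k$, set $u_j=u_{j-1}-\nabla f(x_{j-1})/(2L_1)$ and $x_j=x_{j-1}+u_j$. As soon as $\|u_j\|>\nu$, return $x_j$ with the label *descent*.
> 4. Return $\frac1k\sum_{j=0}^{k-1}x_j$ with the label *flat*.

The main algorithm, NCM, combines negative curvature with momentum. Its curvature steps use no gradient.

> **Algorithm 2: NCM**
>
> Replace $\epsilon_1$ by $\min(\epsilon_1,\tau)$ and set $x=0$. In each iteration, obtain $(v,\lambda)$ from a curvature call at $x$ and execute the first case that applies.
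>
> (a) If $\lambda\le-\epsilon_2/4$, set $x\leftarrow x\pm\frac{\epsilon_2}{2L_2}v$ with a fresh uniformly random sign.
>
> (b) If $\|\nabla f(x)\|>\tau$, set $x\leftarrow\mathrm{MS}(x,\tau,2^{-10}E_0/\tau)$.
>
> (c) If $\|\nabla f(x)\|>\epsilon_1$, set $x\leftarrow\mathrm{MS}(x,\epsilon_1,\epsilon_2/(4L_2))$, and return $x$ if the label is *flat*.
>
> (d) Otherwise return $x$.

**Theorem 1.** *Under Assumptions 1 and 2, with any valid oracle, NCM terminates almost surely at a point satisfying (1). In expectation it makes $O(N_0)$ curvature calls and $O(N_1+N_2)$ gradient queries. The implied constants are absolute.*

**Remark:** NCM never returns an incorrect point. Stopping at four times either expected budget and restarting from the origin gives failure probability at most $\delta$, at the cost of a factor $O(\log(1/\delta))$.

The proof uses the following property of the momentum step.

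**Lemma 1.** *Suppose $\|\nabla f(x)\|>g$ and $L_2r^2\le g$, and put $D=\max(gr,g^2/L_1)$. Computing $x^+=\mathrm{MS}(x,g,r)$ takes at most $\sqrt{L_1D}/g$ gradients, including $\nabla f(x)$.*

- *If the label is descent, then $f(x^+)\le f(x)-D/256$.*
- *If the label is flat, then $L_1r\ge g$, $\|\nabla f(x^+)\|\le g$, $\|x^+-x\|\le r$ and $f(x^+)\le f(x)+gr/4$.*

**Proof of Theorem 1.** If $\tau<\epsilon_1$, the replacement leaves a value of $N_1$ that is at most $N_2$, because $\tau\epsilon_2/L_2\ge E_0$. So we may assume $\epsilon_1\le\tau$. Assumption 2 gives $L_2r^2\le g$ in both calls to MS.

In cases (c) and (d) the noise is $\epsilon_2/2$, so $\lambda_{\min}(\nabla^2f(x))>-3\epsilon_2/4$ at the start of the iteration. A returned point lies within $\epsilon_2/(4L_2)$ of this $x$ and has gradient norm at most $\epsilon_1$. It therefore satisfies (1).

There are four kinds of non-terminal iterations.

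- In case (a), the linear term has mean zero. The expected decrease is at least $E_0(\frac1{32}-\frac1{48})=E_0/96$.
- A descent in case (b) decreases $f$ by at least $2^{-18}E_2$.
- A descent in case (c) decreases $f$ by at least $2^{-10}E_1$.
- A flat outcome in case (b) increases $f$ by at most $2^{-12}E_0$. It can occur only if $E_2=E_0$.

Let $n_a,n_b,n_c,n_f$ count these four kinds among the first $J$ iterations. If $\tau=\infty$, case (b) never occurs and its terms are omitted. The iteration after a flat outcome in case (b) is not in case (b), so $n_f\le n_a+n_c+1$. Telescoping gives
$$\mathbb E\left[\frac{n_aE_0}{96}+\frac{n_bE_2}{2^{18}}+\frac{n_cE_1}{2^{10}}-\frac{(n_a+n_c+1)E_0}{2^{12}}\right]\le\Delta .$$
Since $E_0\le E_1\le\Delta$, we get $\mathbb E[n_aE_0+n_bE_2+n_cE_1+n_fE_0]=O(\Delta)$, uniformly in $J$. Letting $J\to\infty$ shows that the expected number of iterations is $O(N_0)$.

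By Lemma 1, the number of gradients is at most
$$(n_c+1)\frac{\sqrt{L_1E_1}}{\epsilon_1}+(n_b+n_f)\frac{\sqrt{L_1E_2}}{\tau},$$
and the expectation of this quantity is $O(N_1+N_2)$. ∎

## 5 Matching Lower Bounds

**Theorem 2.** *Suppose Assumption 2 holds, and let $M\ge2$. There are $c_p>0$, depending only on $p$, and $d_0=\mathrm{poly}(L_1/\epsilon_2,N_0)\log M$ with the following property. For every $d\ge d_0$ and each budget below, there is a distribution over functions satisfying Assumption 1, each with a valid oracle, on which every randomized algorithm within the budget outputs a point satisfying (1) with probability at most $1/10$:*

*(i) at most $c_p(N_1+N_2)$ gradient queries and at most $M$ curvature calls;*

*(ii) at most $c_pN_0$ queries of the two kinds together.*

**Remark:** By Theorems 1 and 2, the gradient complexity is $\Theta(N_1+N_2)$ and the total complexity is $\Theta(N_0+N_1+N_2)$. A gradient query includes a Hessian-vector product. Hence (i) also covers algorithms that run their own eigenvector computations and pay for the products.

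### 5.1 The hard functions

The construction has integer parameters $T\ge3$ and $k,m\ge1$, and real parameters $\omega\ge1$, $\ell\ge\ell_0$ and $R\ge\ell_0\omega\ell$. Here $\ell_0\ge24$ is a sufficiently large absolute constant. Put $n=2k$ and $K=30$.

**Wires.** Let $O=(O_1,\dots,O_n)$ be orthogonal $m\times m$ matrices, and write $\Pi_t=O_t\cdots O_1$ with $\Pi_0=I$. Put $s_0=s_n=1$ and $s_t=\sqrt n$ for $0<t<n$. For $w=(w_0,\dots,w_n)\in(\mathbb R^m)^{n+1}$ and $a\in\mathbb R^m$, define
$$\mathcal E_O(w)=\frac n2\sum_{t=1}^n\|s_tw_t-s_{t-1}O_tw_{t-1}\|^2,\qquad X_O(a)=(\Pi_ta/s_t)_{t=0}^n .$$
Then $0\preceq\nabla^2\mathcal E_O\preceq4n^2I$ and $\|X_O(a)\|^2\le3\|a\|^2$. Adding $X_O(a)$ to $w$ does not change $\mathcal E_O(w)$. Telescoping and Cauchy–Schwarz give
$$\|s_tw_t-\Pi_tw_0\|^2\le2\mathcal E_O(w). \tag{4}$$

**Stages.** Stage $i\in\{1,\dots,T\}$ has a main wire $z_i$ and a follower wire $y_i$, both in $(\mathbb R^m)^{n+1}$. The variable $x$ consists of these wires and at least one idle coordinate, on which the function will not depend.

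The wires $z_i$ and $y_i$ carry tuples $O^i$ and $P^i$ of Haar-distributed orthogonal matrices. Stage $i$ also has a uniformly random unit vector $a_i\in\mathbb R^m$. All these matrices and vectors are independent. Put
$$b_i=O^i_n\cdots O^i_1a_i,\qquad c_i=P^i_n\cdots P^i_1b_i.$$
The quadratic part of stage $i$ is
$$Q_i=\frac12\|z_i\|^2+2K\mathcal E_{O^i}(z_i)+S_i,\qquad S_i=\frac12\|z_{i,n}-\omega y_{i,0}\|^2+\mathcal E_{P^i}(\omega y_i).$$

**Features.** Fix a smooth, concave, non-decreasing function $\phi$ on $[0,\infty)$ that equals $t$ on $[0,1]$ and is constant on $[2,\infty)$. Let $\rho(w)=R\phi(\|w\|/R)\,w/\|w\|$, with $\rho(0)=0$. This map is the identity on the ball of radius $R$, and $\|\rho(w)\|\le\min(\|w\|,2R)$. The *features* of stage $i$ are
$$\hat a_i=\langle a_i,\rho(z_i)_0\rangle,\qquad \hat b_i=\langle b_i,\rho(z_i)_n\rangle,\qquad \hat c_i=\omega\langle c_i,\rho(y_i)_n\rangle .$$
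We call $x$ *tame* if $\|z_i\|\le R$ and $\|y_i\|\le R$ for all $i$.

**The objective.** Fix smooth even functions $h,\chi,\psi$ on $\mathbb R$ with the following properties.

- $h\ge0$, $h(t)=t^2/2$ on $[-1,1]$, $h''\ge-1/(2K)$, and $h$ is constant outside a bounded interval. To obtain it, let $h'$ return slowly to zero.
- $0\le\chi\le1$, $\chi=1$ on $[-\frac14,\frac14]$, and $\chi=0$ outside $(-\frac12,\frac12)$.
- $\psi$ is convex, $\psi=0$ on $[-1,1]$, and $\psi''=4K$ outside $[-2,2]$.

Define
$$F=\sum_{i=1}^T(Q_i+U_i),\qquad U_i=-\frac K2\hat a_i^2+\ell^2\psi(\hat b_i/\ell)+K\chi(\xi_{i-1}/\ell)\,h(\hat a_i).$$
The last summand, which we call the *brake*, is absent for $i=1$. There are two types of instance:

- Type I has $\xi_i=\hat c_i$, and requires $\omega\le\ell$. It yields the bound $N_1$.
- Type II has $\xi_i=\hat b_i$. It yields the bounds $N_2$ and $N_0$.

The brake conceals stage $i$ until $\xi_{i-1}$ has moved. More precisely, for $i\ge2$,
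$$U_i=0\ \text{ near every point at which }\ |\xi_{i-1}|,\ |\hat a_i|,\ |\hat b_i|<1. \tag{5}$$

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that $F(0)=0$, $F\ge-C_0T\ell^2$, $-C_0I\preceq\nabla^2F\preceq C_0\omega^2k^2I$, and $\nabla^2F$ is $C_0$-Lipschitz.*

**Lemma 3.** *There is a number $\lambda_*\le-9$ for which the following hold.*

*(a) If $x$ is not tame, then $\|\nabla F(x)\|>R/24$.*

*(b) If $x$ is tame, and $|\hat b_i|>\ell$ and $|\hat c_i|\le\ell/2$ for some $i$, then $\|\nabla F(x)\|>\omega\ell/24$.*

*(c) Suppose $x$ is tame, $|\hat b_j|\le\ell$, and either $j=1$ or $|\xi_{j-1}|>\ell/2$. Then the $z_j$-block of $\nabla^2F(x)$ has an eigenvalue at most $\lambda_*+2$.*

*(d) For type II, $\nabla^2F(x)\succeq(\lambda_*-1)I$ at every tame point.*

*(e) Suppose $|\hat b_T|\le\ell$. Suppose also that $\|\nabla F(x)\|\le\omega\ell/24$ for type I, or $\|\nabla F(x)\|\le R/24$ for type II. Then $\lambda_{\min}(\nabla^2F(x))\le-7$.*

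### 5.2 The noisy oracles

For $1\le j\le T$, let $V_j$ be the coordinate subspace of $z_1,\dots,z_j$, $y_1,\dots,y_{j-1}$ and the idle coordinates. Let $V_0$ consist of the idle coordinates, and let $V_{T+1}$ be the whole space.

At $x$, the oracle selects an index $j(x)$ and takes the principal submatrix of $\nabla^2F(x)$ on $V_{j(x)}$. It returns the smallest eigenvalue of this submatrix and a unit eigenvector, chosen from the submatrix by a fixed measurable rule.

- **Type I.** Let $j(x)$ be the least $j\in\{1,\dots,T\}$ such that $\hat c_j$ and all features of later stages are less than $1$ in absolute value. If there is none, let $j(x)=T+1$.
- **Type II.** If $x$ is not tame, let $j(x)=0$. Otherwise let $j$ be the first index with $|\hat b_j|\le\ell$, and let $j(x)=T+1$ if there is none. If $j\ge2$ and $|\hat c_{j-1}|<1$, let $j(x)=0$. In the remaining case let $j(x)=j$.

The *error* of an answer is $\lambda-\lambda_{\min}(\nabla^2F(x))$.

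**Lemma 4.** *The type I oracle has error at most $1$. The type II oracle has error at most $C_0$, and error at most $3$ wherever $\|\nabla F(x)\|\le\omega\ell/24$.*

**Lemma 5.** *Let $m\ge Ck^3T\omega^2R^2\log(kTM)$ for a large absolute constant $C$. In each case below, the output of the algorithm has $|\hat b_T|<1$ with probability at least $9/10$.*

*(a) The instance has either type, with the oracle above. The algorithm makes fewer than $k(T-1)$ gradient queries and at most $M$ curvature calls.*

*(b) The instance has type II, with the exact oracle $j(x)\equiv T+1$. The algorithm makes fewer than $T$ queries in total.*

### 5.3 Proof of Theorem 2

In this proof, $\asymp$ hides factors that depend only on $p$. Put $\mu=\epsilon_2/6$, $\Lambda=L_2/C_0$ and $\kappa=\sqrt{L_1/(C_0\mu)}\ge1$. For $1\le\omega\le\kappa$, set
$$f(x)=\frac{\mu^3}{\Lambda^2}F\left(\frac{\Lambda x}\mu\right),\qquad k=\left\lfloor\frac\kappa\omega\right\rfloor,\qquad T=\left\lfloor\frac{\Delta\Lambda^2}{C_0\mu^3\ell^2}\right\rfloor .$$
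By Lemma 2, $f$ satisfies Assumption 1.

In the units of $F$, the gradient tolerance is $\bar\epsilon_1=\epsilon_1\Lambda/\mu^2$ and the curvature tolerance is $6$. The permitted oracle error is $3\max\{1,(\|\nabla F\|/\bar\tau)^p\}$, where $\bar\tau=\tau\Lambda/\mu^2$. By Assumption 2, both $\bar\epsilon_1$ and $\bar\tau$ are at least $36/C_0$. We always take $R=\max(\ell_0\omega\ell,24\bar\epsilon_1)$.

*The term $N_1$.* Use type I with
$$\theta=\max(\ell_0^2,24\bar\epsilon_1),\qquad \ell=\max(\sqrt\theta,\theta/\kappa),\qquad \omega=\theta/\ell .$$
Then $\ell\ge\ell_0$ and $1\le\omega\le\min(\ell,\kappa)$. The oracle is valid by Lemma 4. Since $\bar\epsilon_1\le\omega\ell/24$, Lemma 3(e) shows that no point with $|\hat b_T|<1$ is a solution.

From $\theta\asymp\epsilon_1L_2/\epsilon_2^2$ we obtain $\ell^2E_0\asymp E_1$. Hence $T\ge3$ for large $C_p$, and
$$T\asymp\frac\Delta{E_1},\qquad k\asymp\frac{\kappa\ell}\theta\asymp\frac{\sqrt{L_1E_1}}{\epsilon_1},\qquad k(T-1)\asymp N_1 .$$
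Lemma 5(a) now proves (i) when $N_1\ge N_2$.

*The term $N_2$.* Suppose $N_2>N_1$. Then $\Delta L_1/\tau^2\ge N_2>N_1\ge\Delta/E_1\ge C_p$. Also $\Delta\ge C_pE_0$, so $\Delta\ge C_pE_2$. Use type II with
$$\theta=\max(\ell_0,24C_0^{1/p}\bar\tau),\qquad \ell=\max(\ell_0,\theta/\kappa),\qquad \omega=\theta/\ell\in[1,\kappa].$$
Wherever $\|\nabla F\|>\omega\ell/24$, the permitted error is at least $C_0$. The oracle is therefore valid by Lemma 4. Since $\bar\epsilon_1\le R/24$, no point with $|\hat b_T|<1$ is a solution.

Now $\theta\asymp\tau L_2/\epsilon_2^2$ and $\ell^2E_0\asymp E_2$. Hence $T\ge3$, $T\asymp\Delta/E_2$ and $k\asymp\sqrt{L_1E_2}/\tau$. This gives $k(T-1)\asymp N_2$, and Lemma 5(a) completes the proof of (i).

*The term $N_0$.* Use type II with $\omega=1$, $\ell=\ell_0$ and the exact oracle. Then $T\asymp N_0$, and Lemmas 3(e) and 5(b) prove (ii).

In each case it suffices that $d\ge2T(n+1)m+1$, because extra coordinates can be idle. The parameters $k,\omega,\ell,T,R$ are polynomially bounded in $L_1/\epsilon_2$ and $N_0$, which gives the stated $d_0$. ∎

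## 6 Consequences and Discussions

In this section $L_1,L_2,\Delta$ are fixed, $\epsilon_2=\epsilon_1^\alpha$ with $\alpha\in(1/2,1]$, and $\epsilon_1\to0$. Complexities refer to sufficiently high dimension and the worst valid oracle.

### 6.1 The noise schedules of the NCG algorithms

The exponents of $1/\epsilon_1$ in $N_0$ and $N_1$ are $3\alpha$ and $(3+\alpha)/2$. The four rows of Table 1 have $\tau=\infty$, $\epsilon_2$, $\epsilon_2^{3/2}$ and $\epsilon_1$. In the last three rows, $N_2$ has exponents $2\alpha$, $3\alpha$ and $\min(1+3\alpha/2,2)$. Theorems 1 and 2 therefore prove the table.

For $\alpha\ge2/3$, both terms in the bound $O(\epsilon_1^{-2}+\epsilon_2^{-3})$ of NCG-A2 are necessary for its oracle. The second is needed in the total count, and the first in the gradient count even when curvature calls are free. In particular, momentum cannot reduce the number of gradients below order $\epsilon_1^{-2}$. With fixed noise it can do so for every $\alpha<1$.

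For $1/2<\alpha<2/3$, the total complexity under the oracle of NCG-A2 is $\Theta(\epsilon_1^{-1}\epsilon_2^{-3/2})$. This expression already appears, as a lower-order term, in Liu and Yang's gradient count for NCG-B. It is polynomially smaller than the total query bounds of NCG-A and NCG-B, and polynomially larger than the complexity under fixed noise.

In these comparisons we read the NCG step as taking a curvature move only when the Rayleigh quotient is negative, as the proof of its descent lemma requires.

### 6.2 The smallest admissible power

**Corollary 1.** *Let $\alpha\in[3/5,1]$, and let the noise be $\max(\epsilon_2,\|\nabla f(x)\|^p)/2$ for a fixed $p>0$. The total query complexity is*

- *$\Theta(\epsilon_2^{-3})$ if $p\ge2/3$;*
- *$\Theta(\epsilon_2^{-3/2-1/p})$ if $1/2<p<2/3$;*
- *$\Omega(\epsilon_2^{-7/2})$ if $p\le1/2$.*

**Proof.** Here $N_1=O(N_0)$. For $p>1/2$, apply Theorems 1 and 2 with $\tau=\epsilon_2^{1/p}$. For $p\le1/2$, apply Theorem 2 with the threshold $\max(\epsilon_2^{1/p},\epsilon_2^2/L_2)=\Theta(\epsilon_2^2)$. An oracle that is valid for this threshold is valid for every smaller one. ∎

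**Remark:** The power $2/3$ in NCG-B2 is thus the smallest that permits $O(\epsilon_2^{-3})$ queries in this range. For $p\le1/2$ the oracle saves at most logarithmic factors, because the method of Carmon et al. (2018) uses $\widetilde O(\epsilon_2^{-7/2})$ gradients and Hessian-vector products without it.

## 7 Conclusions

Under Assumption 2 and in high dimension, we have determined the gradient and total query complexity of second-order stationarity with a gradient-adaptive curvature oracle. Fixed noise costs $N_1$ gradients, and letting the noise grow above the threshold $\tau$ adds $N_2$. Both lower bounds use answers that omit a stiff component of the eigenvector. Whether exact eigenvectors permit fewer than $N_1$ gradients remains open.

## Appendix A. Proof of Lemma 1

If $L_1r<g$, then $D=g^2/L_1$, and the gradient step decreases $f$ by at least $D/2$.

Assume now that $L_1r\ge g$, so that $D=gr$. The step uses at most $k\le\sqrt{L_1D}/g$ gradients. Since $k\ge\frac12\sqrt{L_1r/g}$ and $L_2r\le g/r\le L_1$, we have
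$$k\nu\le\frac r4,\qquad \frac{gr}{64}\le L_1\nu^2\le\frac{gr}{16},\qquad \frac{L_2}{12}k\nu^3\le\frac{L_1\nu^2}{48}.$$

The error formula for the trapezoidal rule gives
$$f(y)-f(x)\le\frac12\langle\nabla f(x)+\nabla f(y),y-x\rangle+\frac{L_2}{12}\|y-x\|^3. \tag{6}$$
We have $\nabla f(x_j)=2L_1(u_j-u_{j+1})$. On the segment from $x_{j-1}$ to $x_j$, the first term on the right of (6) is therefore $L_1\langle u_{j-1}-u_{j+1},u_j\rangle$. These terms telescope. Thus, if $0\le J<k$ and $\|u_1\|,\dots,\|u_J\|\le\nu$, then
$$f(x_J)-f(x_0)\le-L_1\langle u_J,u_{J+1}\rangle+\frac{L_1\nu^2}{48}. \tag{7}$$

*Descent.* Suppose the loop exits at step $J+1$. Smoothness gives
$$f(x_{J+1})-f(x_J)\le2L_1\langle u_J,u_{J+1}\rangle-\tfrac32L_1\|u_{J+1}\|^2.$$
Adding (7) and using $\|u_J\|\le\nu<\|u_{J+1}\|$, we obtain
$$f(x_{J+1})-f(x_0)\le-\frac{L_1\nu^2}2+\frac{L_1\nu^2}{48}\le-\frac{gr}{256}.$$

*Flat.* Let $\bar x$ be the output. For $0\le j<k$ we have $\|x_j-\bar x\|\le k\nu\le r/4$. The average of $\nabla f(x_0),\dots,\nabla f(x_{k-1})$ equals $-2L_1u_k/k$, whose norm is at most $g/2$. When these gradients are expanded around $\bar x$, the linear terms cancel. Hence
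$$\|\nabla f(\bar x)\|\le\frac g2+\frac{L_2r^2}{32}\le g.$$

Summation by parts gives
$$\sum_{j=0}^{k-1}\langle\nabla f(x_j),\bar x-x_j\rangle=2L_1\Big(\langle u_k,x_{k-1}-\bar x\rangle-\sum_{j=1}^{k-1}\|u_j\|^2\Big)\le2L_1k\nu^2 .$$
Apply (6) from $x_j$ to $\bar x$ and average over $j$. The terms containing $\nabla f(\bar x)$ cancel. Bounding each $f(x_j)$ by (7) yields
$$f(\bar x)\le f(x_0)+\frac{49}{48}L_1\nu^2+L_1\nu^2+\frac{L_2r^3}{768}\le f(x_0)+\frac{gr}4.\qquad∎$$

## Appendix B. Proof of Lemma 2

From here on, $C$ denotes an absolute constant that may change from line to line.

The vector $\rho(z_i)$ is $z_i$ multiplied by a scalar in $(0,1]$. So (4) gives $(\hat a_i-\hat b_i)^2\le2\mathcal E_{O^i}(z_i)$, and therefore
$$\hat a_i^2\le2\hat b_i^2+4\mathcal E_{O^i}(z_i). \tag{8}$$
Since $\psi''=4K$ outside a bounded interval,
$$\psi(t)\ge Kt^2-C,\qquad t\psi'(t)\ge2Kt^2-C. \tag{9}$$
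The brake is non-negative, so (8) and (9) give $Q_i+U_i\ge-C\ell^2$. Every term vanishes at the origin.

For $q=1,2,3$, the $q$th derivative of the radial map $\rho$ has norm at most $CR^{1-q}$, in any dimension. On $|s|,|t|\le2R$, the first three derivatives of $-Ks^2/2+\ell^2\psi(t/\ell)$ are bounded by $CR$, $C$ and $C$. By the chain rule, the first two summands of $U_i$ have second and third derivatives bounded by $C$.

The same holds for the brake. Indeed, $\chi$ and $h$ are bounded together with their first three derivatives. The first three derivatives of $\hat a_i$ and $\xi_{i-1}/\ell$ are also bounded, where for type I we use $\omega\le\ell$.

Each $U_i$ involves only stages $i-1$ and $i$. Thus the terms with even $i$ use disjoint variables, as do those with odd $i$. It follows that $\sum_iU_i$ has second and third derivatives bounded by $C$, independently of $T$. Finally, the $Q_i$ are convex quadratics in disjoint variables, with Hessians bounded by $C\omega^2k^2$. ∎

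## Appendix C. Proof of Lemma 3

We begin with two estimates. First, let $e=\omega y_i-X_{P^i}(z_{i,n})$. Then $S_i=\frac12\|e_0\|^2+\mathcal E_{P^i}(e)$. By (4), $\|s_te_t\|^2\le4S_i$ for every $t$, and hence
$$\|e\|^2\le12S_i. \tag{10}$$

Second, regard the brake $K\chi(\xi/\ell)h(a)$ as a function of two scalars $(\xi,a)$. Its second derivative in $a$ is at least $-1/2$. Each first or second derivative involving $\xi$ is $O(1/\ell)$. So, for large $\ell_0$,
$$\text{its Hessian is}\succeq-I,\quad\text{and its first and second derivatives in }\xi\text{ lie in }[-1,1]. \tag{11}$$

**(a)** Write $x_i=(z_i,y_i)$, and differentiate $F$ along the dilation of $x_i$. The derivative of $\rho(z_i)$ is $\vartheta\rho(z_i)$, where $\vartheta=t\phi'(t)/\phi(t)\in[0,1]$ at $t=\|z_i\|/R$. An analogous formula holds for $\rho(y_i)$. The adjacent brakes contribute $O(1)$, because $th'(t)$ and $t\chi'(t)$ are bounded. By (8) and (9),
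$$\begin{aligned}
\langle\nabla_{x_i}F,x_i\rangle&\ge\|z_i\|^2+4K\mathcal E_{O^i}(z_i)+2S_i+\vartheta\big(-K\hat a_i^2+\ell\,\hat b_i\,\psi'(\hat b_i/\ell)\big)-C\\
&\ge\|z_i\|^2+2S_i-C\ell^2 .
\end{aligned}$$
By (10), $\|y_i\|^2\le\|\omega y_i\|^2\le24S_i+6\|z_i\|^2$. Hence $\|x_i\|^2\le12(\|z_i\|^2+2S_i)$.

If $x$ is not tame, then $\|x_i\|>R$ for some $i$. It follows that $\|\nabla F\|>R/12-C\ell^2/R\ge R/24$, since $R\ge\ell_0\ell$ and $\ell_0$ is large.

At tame points, $\rho$ agrees with the identity in all derivatives. In the remaining parts we may therefore treat the features as linear functions.

**(b)** By (10), $\langle\nabla_{y_i}S_i,e\rangle=2\omega S_i\ge\omega\|e\|^2/6$. Moreover,
$$\|e\|\ge|\langle c_i,e_n\rangle|=|\hat c_i-\hat b_i|>\ell/2.$$
So $\|\nabla_{y_i}S_i\|>\omega\ell/12$. The only other term that can involve $y_i$ is a type I brake, whose gradient in $y_i$ has norm at most $\omega$ by (11). The claim follows from $\ell\ge24$.

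**(c)** Let $B_i$ be the Hessian of
$$\frac12\|z_i\|^2+2K\mathcal E_{O^i}(z_i)-\frac K2\langle a_i,z_{i,0}\rangle^2.$$
An orthogonal change of variables in each layer turns every $O^i_t$ into the identity and $a_i$ into the first basis vector. So all the $B_i$ have the same smallest eigenvalue, which we call $\lambda_*$. Testing with $X_{O^i}(a_i)$ gives $\lambda_*\le1-K/3=-9$.

Under the hypotheses, the brake in $U_j$ is absent or vanishes near $x$, and $\psi''(\hat b_j/\ell)=0$. The $z_j$-block of $\nabla^2F$ is then $B_j$ plus the contributions of $S_j$ and of the next brake. Each of these is at most $I$, the latter by (11).

**(d)** The blocks $B_i$ together contribute at least $\lambda_*I$. The terms $S_i$ and $\ell^2\psi(\hat b_i/\ell)$ have positive semidefinite Hessians at tame points. For type II, the brakes act on the disjoint pairs $(\hat b_{i-1},\hat a_i)$ of orthonormal linear functionals. By (11), they together contribute at least $-I$.

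**(e)** By (a), $x$ is tame. Let $j$ be the first index with $|\hat b_j|\le\ell$. If $j\ge2$, then $|\hat b_{j-1}|>\ell$. This gives $|\xi_{j-1}|>\ell/2$, directly for type II and by (b) for type I. Now apply (c). ∎

## Appendix D. Proof of Lemma 4

If $j(x)=T+1$, the answer is exact.

For type I, suppose $j=j(x)\le T$. By (5), near $x$ we have
$$F=F_j+S_j+\sum_{i>j}Q_i,$$
where $F_j$ depends only on the coordinates in $V_j$. The other terms are convex, so $\lambda_{\min}(\nabla^2F)\ge\lambda_{\min}(\nabla^2F_j)$. Since $V_j$ contains an idle coordinate, the latter eigenvalue is attained on $V_j$. On $V_j$, the other terms add at most $I$ to the Hessian. So the error is at most $1$.

For type II, every answer has $\lambda\le0$, so its error is at most $C_0$ by Lemma 2. If $j(x)=0$, then $\|\nabla F(x)\|>\omega\ell/24$ by Lemma 3(a) or 3(b). If $1\le j(x)\le T$, then Lemma 3(c) gives $\lambda\le\lambda_*+2$, and Lemma 3(d) bounds the error by $3$. ∎

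## Appendix E. Proof of Lemma 5

We use the standard bound
$$\Pr(|\langle\zeta,w\rangle|\ge\delta)\le2e^{-m'\delta^2/2}, \tag{12}$$
where $\zeta$ is uniform on the unit sphere of an $m'$-dimensional space and $w$ is fixed with $\|w\|\le1$.

We first show that a vector advances along a wire by only one layer per round, even after preprocessing.

**Lemma 6.** *Let $a\in\mathbb R^m$ be a uniform unit vector and let $O_1,\dots,O_n$ be Haar orthogonal matrices, all independent. In each round, a deterministic procedure uses its earlier answers to choose four products for every $t$, each with $O_t$ or $O_t^\top$. It then receives all of them. It runs $N'$ rounds, is told $a$, runs $n-1$ more rounds, and outputs $w$ with $\|w\|\le1$. If $N\ge N'+n$ and $m\ge8N$, then for every $\eta>0$,*
$$\Pr\big(|\langle w,O_n\cdots O_1a\rangle|\ge\eta\big)\le16nN\exp\left(-\frac{m\eta^2}{64n^2N}\right).$$

**Proof.** Put $a^{(s)}=O_s\cdots O_1a$. At the end of the $s$th round after $a$ is disclosed, also disclose $a^{(s)}$. This is one extra product with $O_s$. Let $\mathcal F_s$ be the information available at that moment, and let $\mathcal F_0$ be the information just after $a$ is disclosed.

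Given any such transcript, the matrices are independent. Each is fixed on a known subspace and is a uniformly random isometry between the orthogonal complements of that subspace and its image. This follows by induction on the products, since conditioning a Haar isometry on the image or preimage of one vector leaves a Haar isometry between the complements.

For $0\le s<n$, let $W_s$ be the subspace on which $O_{s+1}$ is known given $\mathcal F_s$. Its dimension is at most $4N$. Put $W_n=\mathrm{span}(w)$, and let $\pi_s$ be the orthogonal projection onto $W_s$. Set $\zeta_0=a$, and for $s\ge1$ write
$$a^{(s)}=O_s\pi_{s-1}a^{(s-1)}+\zeta_s .$$
Given $\mathcal F_{s-1}$, the vector $\zeta_s$ is uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $m/2$.

For $1\le s<n$, the subspace $W_s$ is determined by $\mathcal F_{s-1}$ and $O_{s+1}$. It is therefore conditionally independent of $\zeta_s$. The subspace $W_n$ is determined by $\mathcal F_{n-1}$, and $W_0$ is independent of $a$. Applying (12) to an orthonormal basis of $W_s$ gives
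$$\Pr\big(\|\pi_s\zeta_s\|\ge2\sqrt N\delta\big)\le8Ne^{-m\delta^2/4}\qquad(0\le s\le n).$$

Since $\|\pi_sa^{(s)}\|\le\|\pi_{s-1}a^{(s-1)}\|+\|\pi_s\zeta_s\|$, we have
$$|\langle w,a^{(n)}\rangle|\le\sum_{s=0}^n\|\pi_s\zeta_s\|.$$
Take $\delta=\eta/(4n\sqrt N)$ and use a union bound over the $n+1\le2n$ terms. ∎

**Proof of Lemma 5(a).** Fix the random seed of the algorithm. A query, or the output, belongs to *phase* $i$ if the number of gradient queries answered before it lies in $[k(i-1),ki)$. Only phases $i\le T-1$ occur.

Put $i^+=i$ for type I and $i^+=i+1$ for type II. At the start of phase $i$ we disclose
$$a_1,\dots,a_{i^+},\qquad O^1,\dots,O^i,\qquad P^1,\dots,P^{i-1}.$$
These data determine the features $\hat a_j$ for $j\le i^+$, $\hat b_j$ for $j\le i$, and $\hat c_j$ for $j<i$. We call all other features *hidden* in phase $i$.

Define an *ideal interaction* by answering each query as though every hidden feature were identically zero, both in $F$ and in the rule for $j(x)$. It has three properties.

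1. *If every hidden feature has absolute value less than $1$ at the query point, the ideal answer equals the true answer.* Each $U_j$ that involves a hidden feature vanishes locally by (5), with one exception. The exception is $U_{i+1}$ for type II, where the hidden feature $\hat b_{i+1}$ enters only through $\psi$, which vanishes locally. The tests that define $j(x)$ also have the same outcomes.

2. *Ideal curvature answers are determined by the query point and the disclosed data.* For type I, the ideal index is at most $i$. For type II at a tame point, the first index with $|\hat b_j|\le\ell$ is at most $i+1$. If it equals $i+1$, then $\hat c_i=0$ forces $j(x)=0$. So the ideal index is always at most $i$. The ideal Hessian on $V_i$ involves no undisclosed data.

3. *An ideal gradient answer is determined by the query, the disclosed data and four products with each undisclosed matrix.* Undisclosed matrices occur only in the quadratics. For the $t$th matrix of a wire, it suffices to apply the matrix to layer $t-1$ and its transpose to layer $t$, for both $x$ and $u$.

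Now fix a feature and an index $q\le M+kT$. Consider the $q$th point of the ideal interaction, counting the output as a point. We bound the probability that the feature is hidden at that moment and has absolute value at least $1$. Each feature is the inner product of $a_j$, $b_j$ or $c_j$ with a vector of norm at most $2\omega R$ that is determined by the point. Put $\eta=1/(2\omega R)$ and $N=2kT$.

- For $\hat a_j$, the interaction has not yet used $a_j$, so (12) applies.
- For $\hat b_j$, condition on all random data except $(a_j,O^j)$. By properties 2 and 3, the interaction through phase $j-1$ is a procedure of the kind in Lemma 6. The vector $a_j$ is disclosed no earlier than the start of phase $j-1$.
- For $\hat c_j$, condition on all random data except $(a_j,P^j)$. Then $b_j$ is uniform and independent of $P^j$, and disclosing $a_j$ is equivalent to disclosing $b_j$. The feature is hidden only through phase $j$. So at most $2k-1=n-1$ gradient queries are answered between this disclosure and the point considered, and Lemma 6 applies to $(b_j,P^j)$.

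In the last two cases we pad the procedure with idle rounds. Its output is the vector defining the feature at the $q$th point, divided by $2\omega R$. The output is zero if that point does not occur while the feature is hidden.

A union bound over $3T$ features and $M+kT$ points shows that the probability of any such event is at most
$$3T(M+kT)\cdot16nN\exp\left(-\frac{m}{256\,n^2N\omega^2R^2}\right)\le\frac1{10}.$$
Outside these events, property 1 and induction show that the true and ideal interactions coincide. The feature $\hat b_T$ is hidden in every phase that occurs, so the output has $|\hat b_T|<1$. ∎

**Proof of Lemma 5(b).** Fix the seed and condition on all the matrices. Answer the $t$th query, of either kind, using the function
$$\sum_{i=1}^TQ_i+\sum_{i=1}^tU_i.$$
In this interaction the $t$th point is independent of $a_t,\dots,a_T$. There are at most $T$ points, including the output.

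By (12), with probability at least $1-4T^2e^{-m/(8R^2)}\ge9/10$, the $t$th point has $|\hat a_j|,|\hat b_j|<1$ for all $t$ and all $j\ge t$. On this event, (5) shows that every omitted term vanishes near the point queried. All answers are then the true ones, and the output has $|\hat b_T|<1$. ∎
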